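# On the Maximin-Share Guarantee of Sum-of-Variances Minimization for Identical Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lotteries over allocations of indivisible goods that minimize the sum of the agents' variances, subject to ex-ante proportionality. For identical additive valuations, Babaioff and Grofman showed that these lotteries give every agent $4/7$ of her maximin share (MMS) ex-post. For three agents, they placed the guarantee between $2/3$ and $275/304$. We determine the three-agent guarantee exactly: it is $2\sqrt6-4\approx0.899$. For every number $n\ge3$ of identical agents, we construct instances showing that no fraction above
$$r_n=\frac{2}{1+\sqrt{2-\frac1{n-1}}}$$
can be guaranteed, however ties are broken. This bound decreases to $2\sqrt2-2\approx0.828$. It is tight for every $n$ on instances in which each good is worth at least a third of the MMS. For arbitrary goods and any number of identical agents, we prove a guarantee of $3/4$.

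## 1 Introduction

When goods are indivisible, it may be impossible to give each of $n$ agents a $1/n$ fraction of her total value. A lottery can always do so in expectation. The Best-of-Both-Worlds approach asks in addition that every outcome of the lottery be fair. A standard benchmark for an outcome is the maximin share (MMS) [5], the largest value an agent can secure by splitting the goods into $n$ bundles and receiving the worst one.

Babaioff and Grofman [4] examined a natural way to choose the lottery: among the ex-ante proportional distributions, minimize the sum of the variances (SoV) of the agents' values. They showed that this rule guarantees no positive fraction of the MMS when valuations differ. When valuations are identical, its outcomes are envy-free up to any positively valued good (EFX), and so it guarantees a constant fraction. They left the value of this constant undetermined.

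To see why something is lost, consider three identical agents and six goods worth $9.01,6,6,4,4,4$. The MMS is $10$, attained by bundles worth $(13.01,10,10)$. However, the bundle values $(9.01,12,12)$ have a smaller sum of squares, and the rule prefers them. It leaves one agent below her MMS in order to avoid putting another far above it. We ask how large this loss can be.

### 1.1 The Ex-Post Guarantee and Our Contributions

All our results concern identical additive valuations. Call an ex-ante proportional distribution with the least sum of variances an *SoV minimizer*. The numbers $r_n$ defined in the abstract decrease from $r_3=2\sqrt6-4$ to the limit $2\sqrt2-2$.

Our first result limits what any analysis of the rule can achieve.

**Theorem 1.1 (MMS Inapproximability).** For every $n\ge3$ and $\varepsilon>0$, there is an instance with $n$ identical agents and $2n$ goods, each worth more than $\mathrm{MMS}/3>0$, with the following property. Every allocation in the support of every SoV minimizer gives some agent at most $(r_n+\varepsilon)\cdot\mathrm{MMS}$.

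We prove a matching guarantee in two settings.

**Theorem 1.2 (Tight Guarantees).** Consider $n\ge3$ identical agents. If $n=3$, or if every good is worth at least $\mathrm{MMS}/3$, then every SoV minimizer is $r_n$-MMS ex-post.

Our last result needs neither restriction.

**Theorem 1.3 (General Guarantee).** For any number of identical agents, every SoV minimizer is $3/4$-MMS ex-post.

| Setting | Previous bounds | This paper |
|---|---|---|
| Three agents | $[2/3,\ 275/304]$ | exactly $2\sqrt6-4$ |
| $n\ge3$ agents, goods worth at least $\mathrm{MMS}/3$ | no separate bound | exactly $r_n$ |
| Worst case over all $n$ | $[10/17,\ 275/304]\approx[0.588,\ 0.905]$ | $[3/4,\ 2\sqrt2-2]\approx[0.750,\ 0.828]$ |

For $n\ge4$ and unrestricted goods, we do not close the gap between $3/4$ and $r_n$.

The proofs start from the observation of [4] that the rule selects partitions minimizing the sum of squared bundle values. Comparing two bundles at a time cannot prove more than $2/3$. For example, the partition $\{2\},\{2,2\},\{1,1,1\}$ admits no improvement on two bundles, although its MMS is $3$. We therefore use longer exchanges, which move a good to the poorest bundle and spread the resulting loss along a chain of other bundles. For Theorem 1.3, we convert the absence of such improvements into weights on the goods that certify an upper bound on the MMS.

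### 1.2 Additional Related Work

**Best of Both Worlds.** Most work in this area designs lotteries to meet prescribed fairness requirements; see [9, 2, 3]. Like [4], we analyze a fixed optimization rule.

**From Local Fairness to MMS.** The guarantees in [4] follow from the bounds for EFX allocations in [1]. With identical valuations, EFX allocations are the pure Nash equilibria of load balancing on identical machines. The price of anarchy of $1.7$ for the minimum load [6] therefore already improves $4/7$ to $10/17$. Qin [13] studies tight MMS guarantees for EFX and pairwise MMS, and relates them to two-machine repartitioning. These conditions all compare two bundles, so the $2/3$ barrier above applies to them.

**Number Partitioning and Scheduling.** The sum of squared deviations is a standard measure of workload balance [11], and natural partitioning objectives are known to disagree for three or more bundles [12]. The greedy LPT algorithm also guarantees $3/4$ of the optimal minimum load [8, 7], but its output need not minimize the sum of squares. Our construction adapts Graham's tight example for LPT [10], using a different step size and one additional large good. Minimal counterexamples and weighting arguments are standard tools in this literature.

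### 1.3 Paper Organization

Section 2 gives definitions and basic tools. Section 3 treats three agents. Section 4 presents the construction and proves it tight for large goods. Section 5 proves the $3/4$ guarantee. Section 6 discusses other objectives, and Section 7 concludes.

## 2 Preliminaries

### 2.1 The Model and Basic Notations

There are $n$ agents with a common nonnegative additive valuation $v$ over a finite set $\mathcal M$ of goods. An allocation is a partition $P=(P_1,\dots,P_n)$ of $\mathcal M$, and $\mathrm{MMS}=\max_P\min_i v(P_i)$. A distribution over allocations is *$\rho$-MMS ex-post* if every bundle of every allocation in its support is worth at least $\rho\cdot\mathrm{MMS}$.

Goods of value zero play no role, so we delete them. When proving guarantees we may assume $\mathrm{MMS}>0$ and scale it to $1$. We often name a good by its value.

### 2.2 Sum-of-Variances Objective

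A distribution $D$ is *ex-ante proportional* if $\mathbb E_{P\sim D}[v(P_i)]\ge v(\mathcal M)/n$ for every $i$. Its sum of variances is $\Phi(D)=\sum_i\mathrm{Var}_{P\sim D}[v(P_i)]$. The *cost* of a partition $P$ is $\sum_i v(P_i)^2$, and a partition of minimum cost is *optimal*.

**Lemma 2.1 (Support Characterization [4, Section 4.1]).** A partition is in the support of some SoV minimizer if and only if it is optimal.

*Proof.* Ex-ante proportionality forces every expectation to equal $v(\mathcal M)/n$. Hence $\Phi(D)$ is the expected cost minus $v(\mathcal M)^2/n$. A uniformly random cyclic shift of any partition is ex-ante proportional and preserves its cost. ∎

The constant $r_n$ arises as follows. For $n\ge3$, $c=\frac{n-1}{n-2}$ and $H>0$, the AM–GM inequality gives
$$H+\frac{c(1-H)^2}{H}=(1+c)H+\frac cH-2c\ \ge\ 2\sqrt{c(1+c)}-2c=r_n. \tag{1}$$
Equality holds at $H=\sqrt{(n-1)/(2n-3)}$.

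### 2.3 Exchanges and Reductions

From now on, $P$ is an optimal partition, $X$ is a fixed least valuable bundle of $P$, and $x=v(X)$. A *pair* or *triple* is a bundle of $P$ other than $X$ with exactly two or three goods, respectively. A *split* of a bundle is an ordered list $(\alpha,\alpha')$ of the values of two complementary, possibly empty, subsets.

We use two elementary computations.

- Given two bundles with splits $(\alpha,\alpha')$ and $(\beta,\beta')$, swapping the parts $\alpha$ and $\beta$ lowers the cost by $2(\beta-\alpha)(\beta'-\alpha')$.
- Moving a part of value $t$ from a bundle of value $t+H$ to $X$ raises the cost by $2t(x-H)$.

**Lemma 2.2 (Exchange Inequalities).** Let $A,B$ be distinct bundles of $P$, and let $(\beta,\beta')$ be a split of $B$.

(a) Every split $(\alpha,\alpha')$ of $A$ satisfies $(\beta-\alpha)(\beta'-\alpha')\le0$.

(b) Removing any good from any bundle of $P$ leaves value at most $x$.

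(c) If $A,B\ne X$ and $A$ is divided into parts of values $t,\alpha,\alpha'$, then $(\beta-\alpha)(\beta'-\alpha')\le t(x-\alpha-\alpha')$.

*Proof.* Part (a) says that a swap cannot lower the cost. Part (b) is trivial for $X$, and otherwise follows from (a) with the split $(0,x)$ of $X$. For (c), move $t$ to $X$ and then swap. ∎

By (a), any collection of two-good bundles $\{a_i,a_i'\}$ of $P$ can be indexed in *nested order*:
$$a_1\le\dots\le a_k\le a_k'\le\dots\le a_1'.$$

A *cover* is a partition in which every bundle is worth at least $1$. Call $P$ *irreducible* if $x<1$, the goods have a cover with $n$ bundles, and for no bundle $B\neq X$ of $P$ does $\mathcal M\setminus B$ have a cover with $n-1$ bundles.

Deleting a bundle and an agent from an optimal partition leaves an optimal partition. So if $x<1$ and a cover exists, repeated deletion produces an irreducible partition with the same $X$. At least three bundles remain, because an optimal partition into one or two bundles maximizes the minimum value.

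**Lemma 2.3 (Irreducible Partitions).** Let $P$ be irreducible and let $Q$ be a cover with $n$ bundles.

(a) Every bundle of $P$ other than $X$ has at least two goods. Consequently, every good is worth at most $x$.

(b) If a bundle $K$ of $Q$ intersects a pair $B$, then $v(B)>v(K)\ge1$.

*Proof.* No bundle $B\ne X$ lies inside a bundle $K$ of $Q$. Otherwise we could delete $K$ and add $K\setminus B$ to another bundle of $Q$, contradicting irreducibility. Together with Lemma 2.2(b), this proves (a).

For (b), let $K'$ be the other bundle of $Q$ that meets $B$. If $v(K)\ge v(B)$, replacing $K$ and $K'$ by $(K\cup K')\setminus B$ gives a cover of $\mathcal M\setminus B$ with $n-1$ bundles, again a contradiction. ∎

## 3 Three Agents with Identical Additive Valuations

With three agents, comparing the costs of $P$ and an MMS partition severely restricts the shape of $P$.

**Theorem 3.1 (Three Agents).** For $n=3$, every optimal partition has $x\ge(2\sqrt6-4)\cdot\mathrm{MMS}$.

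*Proof.* Take a counterexample with the fewest goods and with $\mathrm{MMS}=1$. Then $P$ is irreducible, and
$$d:=1-x>5-2\sqrt6>1/10.$$
Let $Q$ be a cover of minimum cost. A bundle of $P$ and a bundle of $Q$ share at most one good, since merging two shared goods gives a smaller counterexample. In particular, all their bundles have at most three goods.

Write the values of $Q$ as $1\le1+w'\le1+w$. Let $K$ be its bundle of value $1+w$, and put $W=w+w'$. The two bundles of $P$ other than $X$ have total value $2+d+W$. Since $P$ costs no more than $Q$,
$$W^2\ \ge\ wW\ \ge\ w^2+w'^2\ \ge\ d^2+\tfrac12(d+W)^2=3dW+\tfrac12(W-3d)(W-d).$$
Comparing the two ends gives $(W-3d)(W+d)\ge0$, so $W\ge3d$. The same chain then gives $w\ge3d$.

We record three facts.

1. Every good of $K$ is worth at least $w\ge3d$. Otherwise, moving it to the bundle of value $1$ would give a cheaper cover.

2. The bundle $K$ is worth strictly more than every bundle of $P$. Otherwise, since $x<1$, the values of $P$ would strictly majorize those of $Q$, and $P$ would cost more. By Lemma 2.3(b), $K$ meets no pair. Since $K\not\subseteq X$, there is at least one triple.

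3. For $B\ne X$, put $\delta_B=v(B)-x$. These two numbers sum to $3d+W\ge6d$. By Lemma 2.2(a), for any good $\beta$ of $B$ and any subset of $X$ of value $\alpha$,
$$\beta>\alpha\quad\Longrightarrow\quad\beta\ge\alpha+\delta_B. \tag{2}$$
Thus each good of $B$ is worth at least $\delta_B$. If $B$ is a triple, each is also worth at most $x-\delta_B$, by Lemma 2.2(b).

**Case 1: there are two triples $A,B$.** Assume $\delta_B\ge3d$. Each bundle of $Q$ contains exactly one good from each triple. The two such goods in $K$ are together worth at most $2x-6d<1+3d$. So $K$ also contains a good of $X$, which is worth at least $3d$. The other two bundles of $Q$ together receive at most $x$ from each triple, and hence at least $2d$ from $X$.

Write the goods of $X$ as $x_1\le x_2\le x_3$, with $x_1=0$ if there are only two. The preceding paragraph gives $x_1+x_2\ge2d$. Also, $x_1\le x/3<3d$.

We claim that every good of $B$ is worth at most $x_2$. If a good $\beta$ of $B$ exceeds $x_2$, then (2) gives $\beta\ge x_2+3d>x_1+x_2$. Applying (2) again gives $\beta\ge x_1+x_2+3d\ge5d$. Let $\tilde\beta\ge3d$ be another good of $B$. If $\tilde\beta>x_2$, then likewise $\tilde\beta\ge5d$. Otherwise $x_2\ge3d$, so $\beta\ge6d$. In both cases $\beta+\tilde\beta\ge9d>x$, contradicting Lemma 2.2(b).

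Consider the bundle of $Q$ that contains neither $x_2$ nor $x_3$. It is not $K$, because $x_1<3d$. By the claim, its good $a$ from $A$ satisfies $a\ge1-x_1-x_2>x_3$. Lemma 2.2(a) then gives $v(A)-a\le x_1+x_2$. The other two bundles of $Q$ therefore have total value at most
$$(x_2+x_3)+(x_1+x_2)+2x_2=x+3x_2\le\tfrac52x<2+3d.$$
One of them is $K$, so this is a contradiction.

**Case 2: there are a pair $A$ and a triple $B$.** Now $K=\{y,b_3\}$, with $y\in X$ and $b_3\in B$. Write the other bundles of $Q$ as $\{x_i,a_i,b_i\}$ for $i=1,2$, where $x_i\in X$, $a_i\in A$ and $b_i\in B$. Set $x_i=0$ if that good is absent, and put $\xi=x_1+x_2=x-y$. We first show that $\xi<\delta_B$.

Since $v(A)<1+w$, we have $v(B)>1+d$, and so $\delta_B>2d$. Hence $b_3<1-3d$, which gives $y>6d$ and $\xi<1-7d<3d$.

Lemma 2.3(b) gives $a_1>b_2\ge\delta_B$. Thus $a_1\ge\max(\delta_A,\delta_B)\ge3d>\xi$, and similarly $a_2>\xi$. Lemma 2.2(a), with the split $(\xi,y)$ of $X$, now gives $a_1,a_2\le y$.

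It follows that $b_1\ge1-y-x_1=d+x_2$, so $b_1\ge x_2+\delta_B$ by (2). Similarly, $b_2\ge x_1+\delta_B$. Therefore $b_3\le x-\xi-\delta_B$, and
$$1+3d\le y+b_3\le2x-2\xi-\delta_B.$$
This yields $2\xi<1-7d<3d$, so indeed $\xi<\delta_B$.

Let $t$ be a smallest good of $B$. Name the other two $q_1,q_2$ so that $q_i\ge b_i$. Since $t>\xi$, Lemma 2.2(a) gives $q_1+q_2\le y$. Hence $H:=q_1+q_2+\xi\le x$.

Swap $t$ with the part $\xi$ of $X$. This raises the cost by $2(t-\xi)(x-H)\le H(x-H)$. Next, regroup $A$ and the new bundle of value $H$ into the bundles $\{x_i,a_i,q_i\}$, each worth at least $1$. This lowers the cost by
$$2(a_2-q_1-x_1)(a_1-q_2-x_2)\ge2(1-H)^2.$$
Optimality gives $x\ge H+2(1-H)^2/H$. By (1), $x\ge r_3$, a contradiction. ∎

## 4 Multiple Agents: A Construction That Is Tight for Large Goods

### 4.1 The Counterexamples

In the example of the introduction, one bundle $\{6,6\}$ holds the surplus needed to reach the MMS partition. With more agents, this surplus can be spread over many bundles. Using it then saves less cost, so the rule tolerates a poorer worst bundle.

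**Example 4.1.** Fix $n\ge3$ and $y\in(r_n,1)$. Put
$$H=\sqrt{\frac{n-1}{2n-3}},\qquad t=\frac H2,\qquad e=\frac{1-H}{n-2}.$$
The $2n$ goods are:

- one good of value $y$;
- three goods of value $t$;
- two goods of value $t+ie$ for each $i=1,\dots,n-2$.

*Proof of Theorem 1.1.* In Example 4.1 we have $t>1/3$. Every good other than $y$ is worth at most $1-t<y$.

Match the smallest good with the largest, the second smallest with the second largest, and so on. The resulting partition $Q$ has one bundle of value $y+t>1$ and $n-1$ bundles of value $1$. A partition with all values above $1$ would have exactly two goods in each bundle. Some good of value $t$ would then have a partner worth at most $1-t$, which is impossible. Hence $\mathrm{MMS}=1$.

Let $R$ consist of $\{y\}$, $\{t,t,t\}$, and the bundles $\{t+ie,\ t+(n-1-i)e\}$ for $i=1,\dots,n-2$. Each of the last $n-2$ bundles is worth $1+e$. By the equality case of (1),
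$$\begin{aligned}
\mathrm{cost}(Q)-\mathrm{cost}(R)&=(y+t)^2+(n-1)-y^2-9t^2-(n-2)(1+e)^2\\
&=Hy-H^2-\tfrac{n-1}{n-2}(1-H)^2\\
&=H(y-r_n)>0.
\end{aligned}$$

Suppose that $y$ is not alone in some optimal partition. Then no other bundle has fewer than two goods, since such a bundle has a split $(\alpha,0)$ with $\alpha<y$, contradicting Lemma 2.2(a). So every bundle has exactly two goods. Their nested order forces the bundle values to be those of $Q$, which is not optimal.

Thus $\{y\}$ is a bundle of every optimal partition. Choose $y\le r_n+\varepsilon$ and apply Lemma 2.1. ∎

### 4.2 A Matching Guarantee

**Theorem 4.2 (Large Goods).** If $n\ge3$ and every good is worth at least $\mathrm{MMS}/3$, then every optimal partition has $x\ge r_n\cdot\mathrm{MMS}$.

*Proof.* Scale the MMS to $1$ and assume $x<1$. Since $r_n$ is decreasing, we may pass to an irreducible partition. All goods are still worth at least $1/3$. So $X$ has one or two goods, and every other bundle is a pair or a triple.

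*Step 1: an alternating path.* Suppose there are $k$ triples, and hence $n-1-k$ pairs and $2n-2+k+|X|$ goods. Fix a cover $Q$. Each of its bundles has at least two goods, so at least $3n-|\mathcal M|=n+2-k-|X|$ of them have exactly two.

These bundles and the pairs of $P$ form two matchings on the goods. The first has at least $3-|X|$ more edges than the second. So at least $3-|X|$ components of their union are alternating paths whose first and last edges belong to $Q$. The endpoints of these paths lie in $X$ or in triples.

One such path has both endpoints in triples. If $|X|=1$, this holds because there are two disjoint paths. If $X=\{a,a'\}$, we show that no good of $X$ is an endpoint. Suppose $\{a,b\}$ is a bundle of $Q$. Then $b\ge1-a>a'$, and $b$ lies in a bundle $B\ne X$ of $P$. Moreover, $v(B)-b>a$. For a pair this is Lemma 2.3(b), and for a triple it follows from $v(B)-b\ge2/3>a$. This contradicts Lemma 2.2(a).

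*Step 2: a chain.* Orient the path to start at a more valuable endpoint. Let $A$ be the triple containing that endpoint, with goods $t\le q\le p$. Put $H=p+q\le x$ and $h=1-H>0$.

A *chain* is a sequence of distinct bundles $B_1,\dots,B_j$ of $P$, other than $X$ and $A$, with splits $(\beta_i,\beta_i')$ such that
$$w_i:=\beta_i+\beta_{i+1}'-1\ge0\quad(0\le i\le j),\qquad\text{where }\beta_0=p,\ \ \beta_{j+1}'=q.$$
If the path ends in $A$, the pairs along it form a chain. If it ends at a good $a$ of another triple $A'$, append $A'$ with the split $(v(A')-a,\ a)$. This gives a chain because $v(A')-a+q\ge1$.

Take a shortest chain. Then $1\le j\le n-2$, since $H<1$. Put $e_i=v(B_i)-1$. If $e_i\le w_{i-1}$ or $e_i\le w_i$, then $\beta_{i-1}+\beta'_{i+1}\ge1$, and $B_i$ could be omitted. Hence $e_i>\max(w_{i-1},w_i)$. Also, $\sum_ie_i-\sum_iw_i=h$.

*Step 3: the exchange.* Remove a smallest term $w_*$ from $w_0,\dots,w_j$, and call the remaining terms $\tilde w_1,\dots,\tilde w_j$, in order. The numbers $\delta_i=e_i-\tilde w_i$ are positive and sum to $h+w_*$. By Cauchy–Schwarz,
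$$\sum_ie_i^2-\sum_iw_i^2=\sum_i\delta_i^2+2\sum_i\delta_i\tilde w_i-w_*^2\ \ge\ \frac{h^2}{j}+2(h+w_*)w_*-w_*^2\ \ge\ \frac{h^2}{n-2}.$$

Move $t$ to $X$, raising the cost by $2t(x-H)\le H(x-H)$. Then regroup $\{p,q\}$ and the chain into $j+1$ bundles of values $1+w_0,\dots,1+w_j$. This lowers the cost by
$$h^2+\sum_ie_i^2-\sum_iw_i^2\ge\tfrac{n-1}{n-2}h^2.$$
Optimality gives $H(x-H)\ge\frac{n-1}{n-2}(1-H)^2$, and so $x\ge r_n$ by (1). ∎

Theorems 3.1 and 4.2, together with Lemma 2.1, prove Theorem 1.2.

## 5 Arbitrary Goods: Sum-of-Variances Minimization Is 3/4-MMS

We now prove Theorem 1.3. By Section 2, it suffices to rule out an irreducible partition $P$ with $x<3/4$. We assume that $P$ is such a partition throughout this section and the appendix.

We will assign weights to the goods and find a number $C$ with two properties:

- Every set of value at least $1$ weighs at least $C$.
- Every bundle of $P$ weighs at most $C$, and $X$ weighs strictly less.

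Since a cover exists, the total weight is then both at least $nC$ and less than $nC$, a contradiction.

### 5.1 Structural Characterization of the Bundles

Call a good *big* if it is worth more than $1/4$, and *small* otherwise. By Lemma 2.2(b), a bundle of $P$ worth at least $1$ contains only big goods, and a bundle with three big goods contains nothing else. Call a bundle of the latter kind a *big triple*.

Call a bundle of $P$ *mixed* if it is neither a pair nor a big triple. A mixed bundle is worth less than $1$ and has at most two big goods. The bundle $X$ is mixed, and every other mixed bundle has at least three goods.

For a mixed bundle, write $b$ and $z$ for the total values of its big and small goods, respectively. Then $b\le x$. Call the bundle *regular* if it is $X$ or has at least two small goods. Every other mixed bundle consists of two big goods and one small good. In a regular bundle, Lemma 2.2(b) gives
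$$\text{each small good is worth at most }x-b,\qquad z\le2(x-b). \tag{3}$$

The next lemma shows that sufficiently small goods can be ignored in Lemma 2.2(a).

**Lemma 5.1 (Ignoring Small Goods).** Let $Y$ and $B\ne X$ be distinct bundles of $P$. Suppose $Y$ has disjoint subsets of values $\alpha,\alpha'$, and each remaining good of $Y$ is worth less than $v(B)-x$. Then $B$ has no split with $\beta>\alpha$ and $\beta'>\alpha'$.

*Proof.* Suppose it does. Add remaining goods to the two subsets for as long as both strict inequalities can be preserved. For the enlarged subsets, put $\delta=\beta-\alpha$ and $\delta'=\beta'-\alpha'$.

By Lemma 2.2(a), some good $s$ remains. Every remaining good is worth at least $\max(\delta,\delta')$. Since $v(Y)\le x+s<v(B)=\alpha+\alpha'+\delta+\delta'$, only $s$ remains.

If $Y=X$, then $\delta+\delta'=v(B)-x+s>2s$, which is impossible. Otherwise, $(s-\delta)(s-\delta')\ge0$ gives
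$$\delta\delta'\ge s(\delta+\delta'-s)=s\bigl(v(B)-s-\alpha-\alpha'\bigr)>s(x-\alpha-\alpha'),$$
contradicting Lemma 2.2(c). ∎

Since a cover exists, some bundle of $P$ is worth at least $1$. Let $1-u$ be the largest value obtainable by removing one good from such a bundle, and let $B^*$ attain it. Then $1/4<u\le1/2$, and $B^*$ has a split $(t^*,1-u)$ with $t^*\ge u$. Every good in a pair is worth at most $1-u$.

Define
$$Z=\bigcup_{\text{pairs }\{a\le a'\}}[1-a',a],\qquad N(s)=\text{total length of }[s,\tfrac12]\setminus Z\quad(0\le s\le\tfrac12).$$
The interval $[1-a',a]$ consists of the values to which $a$ could be lowered while its pair remains worth at least $1$. Note that $Z$ is disjoint from $[0,u)$.

Apply Lemma 5.1 to $B^*$ and a mixed bundle, with $(\alpha,\alpha')=(0,b)$. Together with (3), this gives
$$b\ge1-u\ \text{ for every mixed bundle},\qquad z<2u-\tfrac12\ \text{ for every regular bundle}. \tag{4}$$
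In particular, every mixed bundle has one or two big goods.

Suppose it has two, $q\le p$. Since $p+q<3/4$, we have $p<1/2$ and $q<3/8$. Lemma 5.1 with $(\alpha,\alpha')=(q,p)$ gives $t^*\le q$, and also $a\le q$ for every pair $\{a\le a'\}$. Therefore
$$u\le q<\tfrac38,\qquad N(p)=\tfrac12-p>u-\tfrac14. \tag{5}$$

For a big triple with goods $t\le q\le p$, put $\gamma=3/4-p-q$. Lemma 2.2(b) gives $\gamma>0$ and hence $p<1/2$.

**Lemma 5.2 (Big Triples and Pairs).** Every big triple satisfies $N(p)\ge\gamma$.

**Lemma 5.3 (Big Triples and Regular Bundles).** Consider a big triple and a regular bundle $Y$ with $b\ge3/5$. If $z\ge2\gamma$, then $z>1/4$ and $1-v(Y)>p-2\gamma$.

*Both proofs are in Appendix A.*

### 5.2 Constructing the Weights

Let $Y_0$ be a mixed bundle whose big goods have the least total value, and call that value $b_0$.

**Case 1: $b_0<3/5$.** Put $\eta=b_0-1/2$. By (4), $0\le\eta<1/10$ and $u>2/5$. By (5), every mixed bundle has exactly one big good, and so is regular. We have the following bounds.

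- Each mixed bundle is worth $b+z\le2x-b<1-\eta$.
- Each good in a pair is worth at most $1-u\le1/2+\eta$.
- Each big triple $B$ is worth at most $1-\eta$.

To see the last bound, suppose $v(B)>1-\eta$. Then $v(B)-x>3/4-b_0$, which exceeds every small good of $Y_0$ by (3). The split $(t,p+q)$ of $B$ has $t>0$ and $p+q\ge\frac23v(B)>\frac35>b_0$. This contradicts Lemma 5.1.

Set $C=1-4\eta$, and weigh a good of value $s$ as follows.

| Good | Weight |
|---|---|
| Small | $s$ |
| In a big triple | $s-\eta$ |
| In a pair | $1/2-2\eta$ |
| Big, in a mixed bundle | $s-3\eta$ |

Every bundle of $P$ weighs at most $C$. Every mixed bundle, including $X$, weighs strictly less.

Now take a set of value at least $1$, with $j$ goods from big triples and $l$ other big goods. Each of the former weighs at least $C/4$ and each of the latter at least $C/2$. So the set weighs at least $C$ if $j+2l\ge4$. Otherwise $j+3l\le4$, and the set weighs at least $1-(j+3l)\eta\ge C$. This gives the required contradiction.

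**Case 2: $b_0\ge3/5$.** Let $\theta$ be the smallest of the following numbers:

1. $u$;
2. $\frac23N(0)$;
3. $2N(p)$, for the largest good $p$ of each mixed bundle with two big goods;
4. $2N(p)$, for the largest good $p$ of each big triple.

All are positive, by $N(0)\ge u$, (5), and Lemma 5.2. Set $C=3\theta$, and give a good of value $s$ the weight
$$\omega(s)=\begin{cases}\max\{\min(s,\theta),\ \tfrac32\theta-N(s)\},&0\le s\le\tfrac12,\\[2pt]3\theta-\omega(1-s),&\tfrac12<s\le1.\end{cases}$$
Since $\omega(1/2)=\frac32\theta$, this function is nondecreasing and 1-Lipschitz, and $\omega(s)+\omega(1-s)=C$. For $s\le1/2$ we have $\frac32\theta-N(s)\le N(0)-N(s)\le s$. Hence $\omega(s)=s$ for $s\le\theta$, and $\omega(s)\le s$ for all $s$.

*Sets of value at least $1$.* If three goods of the set are each worth more than $\theta$, the set weighs at least $C$. Otherwise, let $\alpha,\alpha'$ be the values of its goods above $\theta$, using $0$ for missing ones. The remaining goods weigh at least $\max(0,1-\alpha-\alpha')$. By symmetry, monotonicity and the Lipschitz property,
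$$\omega(\alpha)+\omega(\alpha')=C-\bigl(\omega(1-\alpha')-\omega(\alpha)\bigr)\ge C-\max(0,1-\alpha-\alpha').$$
So the set again weighs at least $C$.

*Pairs.* For a pair $\{a\le a'\}$, the interval $[1-a',\min(a,1/2)]$ lies in $Z$ and starts at or above $\theta$. Hence $\omega$ is constant on it. If $a\le1/2$, then $\omega(a)=\omega(1-a')$. If $a>1/2$, symmetry gives $\omega(a)=\omega(a')=C/2$. In both cases the pair weighs $C$.

*Big triples and non-regular mixed bundles.* For each good $p$ appearing in items 3 and 4, we have $N(p)\ge\theta/2$, and so $\omega(p)\le\theta$. These bundles have three goods each, so they weigh at most $C$.

It remains to show that every regular bundle $Y$, including $X$, weighs strictly less than $C$. Its small goods weigh at most $z$ in total. By (4) and (5), $z$ is smaller than the numbers in items 1 and 3.

*Regular bundles with two big goods.* Each big good weighs at most $\theta$, so it suffices to prove $z<\theta$. Here $u<3/8$ by (5). Thus (4) gives
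$$z<2u-\tfrac12<\tfrac23u\le\tfrac23N(0),\qquad z<\tfrac14.$$
Lemmas 5.3 and 5.2 then give $z<2\gamma\le2N(p)$ for every big triple. Hence $z<\theta$.

*Regular bundles with one big good $b$.* It suffices to prove $z<\omega(1-b)$. We have $z<1-b\le u$. If $z<\theta$, then $\omega(1-b)\ge\min(1-b,\theta)>z$.

Assume therefore that $z\ge\theta$, so $\theta$ comes from item 2 or item 4. Since $Z$ is disjoint from $[0,u)$,
$$\omega(1-b)\ge\tfrac32\theta-N(0)+1-b.$$
It is thus enough to show that $1-v(Y)>N(0)-\frac32\theta$. For item 2, the right-hand side is zero and $v(Y)<1$. For item 4, we have $z\ge\theta=2N(p)\ge2\gamma$, and Lemma 5.3 gives
$$1-v(Y)>p-2\gamma\ge p-\theta\ge N(0)-N(p)-\theta=N(0)-\tfrac32\theta.$$

The weights have both required properties, which proves Theorem 1.3. ∎

## 6 Beyond Sum-of-Variances Minimization

The results extend to other objectives, including the largest variance of any agent, which is also considered in [4].

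**Corollary 6.1 (Norms of the Variance Vector).** For identical agents and any $1\le k\le\infty$, Theorems 1.1–1.3 also hold for the ex-ante proportional distributions that minimize the $\ell_k$-norm of the vector of variances.

*Proof.* This norm is at least $n^{1/k-1}\Phi(D)$, with equality when all variances are equal. A uniformly random cyclic shift of an optimal partition has equal variances and minimizes $\Phi$. So every minimizer of the norm is an SoV minimizer. ∎

## 7 Conclusion

For identical additive valuations, sum-of-variances minimization always guarantees $3/4$ of the MMS, and no constant above $2\sqrt2-2$ holds for all $n$. The guarantee is exactly $r_n$ for three agents, and for any $n\ge3$ when each good is worth at least a third of the MMS. We leave open whether smaller goods can push the guarantee below $r_n$ for some $n\ge4$.

## Appendix A: Missing Proofs for Arbitrary Goods

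### A.1 Proof of Lemma 5.2

Put $\tau=q-1/4>0$ and $m=1/2-p=\gamma+\tau$. Let $f=m-N(p)$ be the length of $Z\cap(p,1/2]$. Suppose that $N(p)<\gamma$, that is, $f>\tau$.

List the pairs whose smaller good exceeds $p$ in nested order. Stop at the first whose smaller good is at least $1/2$, if there is one. We obtain
$$p<a_1\le\dots\le a_k\le a_k'\le\dots\le a_1'.$$
The intervals of these pairs cover $Z\cap(p,1/2]$. In particular, $k\ge1$.

Set $a_{-1}=q$ and $a_0=p$, and move $t$ to $X$. Then, for $i=1,\dots,k$ in turn, swap $a_{i-2}$ with $a_i$ between the bundles $\{a_{i-2},a_{i-1}\}$ and $\{a_i,a_i'\}$. Optimality gives
$$G:=\sum_{i=1}^k(a_i-a_{i-2})(a_i'-a_{i-1})\le t(x-p-q)<q\gamma. \tag{6}$$
We show that $G\ge q\gamma$.

Put $y_i=\min(a_i,1/2)-p$ for $0\le i\le k$. For $1\le i\le k$, put $y_i'=a_i'-p$ and $\Delta_i=y_i-y_{i-1}$. Also set $\Delta_0=0$ and $y_{k+1}'=y_k$. Replacing $a_k$ by $\min(a_k,1/2)$ cannot increase $G$, so
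$$\begin{aligned}
G&\ge(p-q)y_1'+\sum_{i=1}^k(\Delta_i+\Delta_{i-1})(y_i'-y_{i-1})\\
&=(p-q)y_1'+\sum_{i=1}^k\Delta_i\,(y_i'+y_{i+1}'-y_{i-1}-y_i).
\end{aligned} \tag{7}$$

Let $f_i\le\Delta_i$ be the length of $Z\cap(p+y_{i-1},p+y_i]$, so that $\sum_if_i=f$. Every point of $Z\cap(p+y_{i-1},1/2]$ lies in the interval of a pair with index at least $i$. It is therefore at least $1-a_i'=p+2m-y_i'$, a number that is itself at most $p+y_i$. Since $y_k\le m$, we obtain
$$f_i\le y_i-2m+y_i',\qquad\sum_{j\ge i}f_j\le y_k-2m+y_i'\le y_i'-y_k.$$
Thus, for every $1\le i\le k$,
$$y_i'\ge2m-y_i+f_i,\qquad y_{i+1}'\ge y_k+\sum_{j>i}f_j,\qquad y_{i-1}\ge\sum_{j<i}f_j.$$

Adding these three inequalities shows that the coefficient of $\Delta_i$ in the last line of (7) is at least $2m+y_k+f-2(y_{i-1}+y_i)$. We also have $\sum_i\Delta_i=y_k$, $\sum_i\Delta_i(y_{i-1}+y_i)=y_k^2$, and $y_1'\ge m>\gamma$. Therefore
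$$G\ge(p-q)\gamma+y_k(2m-y_k)+y_kf.$$

Finally, since $a_1>p$, Lemma 2.2(a) gives $a_1'\le t+q\le2q$. Hence $Z\cap(p,1/2]\subseteq[1-2q,\ p+y_k]$, and
$$y_k\ge1-2q-p+f=\gamma-\tau+f>\gamma.$$
The function $y\mapsto y(2m-y)$ is increasing on $[0,m]$, so
$$G\ge(p-q)\gamma+\gamma(\gamma+2\tau)+\gamma\tau=\gamma(p-q+\gamma+3\tau)=q\gamma.$$
This contradicts (6). ∎

### A.2 Proof of Lemma 5.3

Put $\kappa=3/4-b\le3/20$. By (3), $2\gamma\le z<2\kappa$, so $p+q-b=\kappa-\gamma>0$. Lemma 2.2(a), with the splits $(z,b)$ and $(t,p+q)$, gives $z\ge t>1/4$. This proves the first assertion. It also shows that $Y\ne X$, since $Y=X$ would give $z<\kappa$.

Let $s$ be a smallest good of $Y$, and put $z'=z-s$. Since $Y$ has at least two small goods, $s\le z/2\le z'$. By Lemma 2.2(b), $z'<\kappa$. We may therefore write
$$z'=\tfrac18+\varepsilon,\qquad\kappa=z'+\sigma,\qquad\text{with }\varepsilon,\sigma>0\text{ and }\varepsilon+\sigma\le\tfrac1{40}.$$
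Apply Lemma 2.2(c) to the parts $s,z',b$ of $Y$ and the split $(t,p+q)$ of the triple. It gives $(t-z')(\kappa-\gamma)\le s(x-b-z')$, and hence
$$(\tfrac18-\varepsilon)(\kappa-\gamma)<(\tfrac18+\varepsilon)\sigma. \tag{8}$$

Suppose that $1-v(Y)\le p-2\gamma$. We have $1-v(Y)\ge\frac14+\kappa-2z'$, and $p<\frac12-\gamma$ because $q>\frac14$. Thus $3\gamma<\frac14-\kappa+2z'$, or equivalently $3(\kappa-\gamma)>4\sigma+2\varepsilon$. Substituting into (8) and rearranging gives
$$\frac\sigma8+\varepsilon\Bigl(\frac14-7\sigma-2\varepsilon\Bigr)<0.$$
This is impossible, because $7\sigma+2\varepsilon\le7/40<1/4$. ∎
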